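# A Sard Theorem for Higher-Order Adjacent Derivatives, with Sharp Hölder Error Bounds for Almost Every Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study finite-dimensional constraint systems on $\mathbb R^n$. We determine the critical order above which, for almost every feasible right-hand side, the $m$th-order adjacent derivative is surjective at every solution and an error bound with exponent $1/m$ holds on bounded sets. For arbitrary set-valued maps and an ordering cone with nonempty interior, the critical order is $n$; no continuity or convexity is needed. For $p\le n$ equations of class $C^k$ and finitely many inequalities of class $C^l$, we compute it for all integers $k,l\ge1$. For one equation with $k<n$ and at least one inequality, it is $\max\{n,(n-k)(n-l)/l\}$. For $p\ge2$, it is finite exactly when $2k>n-p+1$, which is about half the smoothness required by Sard's theorem. We apply the results to higher-order Mond-Weir type duals and to exact penalization under Benson proper efficiency.

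**Keywords:** set-valued optimization; higher-order adjacent derivatives; Sard theorem; Hölder error bounds; Mond-Weir type dual

## 1. Introduction

Optimality conditions and duality theorems for constrained problems depend on the regularity of the constraints. When the first derivative degenerates, one turns to higher-order derivatives [1]. Frankowska [2] derived Hölder inverse function theorems from higher-order variations; see Roubal [3] for recent covering theorems. Studniarski [4] and Anh [5] used derivatives that need no lower-order directions. He et al. [6] introduced the adjacent version of these derivatives and built a Mond-Weir type dual on it. Their strong duality theorem assumes cone-convexity and, in place of a constraint qualification, the feasibility of every point of the domain. It is therefore natural to ask how often a higher-order constraint qualification holds, and which order is needed.

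For sufficiently smooth data, the first order suffices for almost every right-hand side, by the theorems of Sard [7] and Robinson [8]; see Spingarn and Rockafellar [9]. Ioffe [10] and Bolte et al. [11] proved such results for tame data, and Luo and Pang [12] obtained Hölder error bounds for analytic systems. With less smoothness, the examples of Whitney [13] and Kaufman [14] show that the critical values can have positive measure. The theory in this range estimates the size of critical values and critical fibres [15–17]. The closest result that we know is due to Azagra et al. [18, Lemma 3.1]: the values of an arbitrary function on $\mathbb R^n$ at points where it is flat of order $n$ from below form a null set. That result gives descent along some sequence of scales. An adjacent derivative, like an error bound, requires control at every small scale.

We obtain this control with sharp orders. Theorem 1 treats arbitrary set-valued maps and cones with nonempty interior. As a special case, for every function $f:\mathbb R^n\to\mathbb R$ and almost every $c>\inf f$, the Łojasiewicz type inequality
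$$\operatorname{dist}(x,\{f\le c\})\le\kappa\,\max\{f(x)-c,0\}^{1/m}$$
holds for all $m>n$ on every bounded set, with $\kappa$ depending on $c$, $m$ and the set. Our main result, Theorem 2, gives the critical order for systems of $C^k$ equations and $C^l$ inequalities. It can be as large as $(n-1)^2$ with one equation, and infinite with two. These phenomena are specific to the adjacent derivative of [6], since the Studniarski derivative of any order $m>n$ is always surjective over almost every value.

The paper is arranged in five sections. Section 2 gives the definitions and tools. Section 3 treats cone constraints, and Section 4 treats equations and inequalities. In both, examples show that the orders are sharp. Section 5 gives the applications to set-valued optimization.

## 2. Preliminaries

Let $W$ be a real normed space and $\Phi:\mathbb R^n\to2^W$ a set-valued map, possibly with empty values. Its graph is $\operatorname{gr}\Phi$, and $\Phi^{-1}(w):=\{x\mid w\in\Phi(x)\}$. Open and closed balls are written $B(x,r)$ and $\bar B(x,r)$. A continuum is a nonempty compact connected set, and $\dim_H$ is Hausdorff dimension. The symbol $\lesssim$ denotes an inequality up to a constant independent of the scales involved. The order $m\ge1$ may be any real number.

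**Definition 1.** *[5,6] Let $(x_0,w)\in\operatorname{gr}\Phi$.*

*(i) The $m$th-order adjacent set $T^{\flat(m)}_{\operatorname{gr}\Phi}(x_0,w)$ consists of the pairs $(u,y)$ such that, for every sequence $t_i\to0^+$, there are $(u_i,y_i)\to(u,y)$ with $w+t_i^my_i\in\Phi(x_0+t_iu_i)$. It is the graph of the $m$th-order adjacent derivative.*

*(ii) Replacing "every sequence" by "some sequence" gives the Studniarski set $S^m_{\operatorname{gr}\Phi}(x_0,w)$.*

*(iii) Put $P(u):=\{y\mid(u,y)\in T^{\flat(m)}_{\operatorname{gr}\Phi}(x_0,w)\}$. If $\Phi=G+D$ for an ordering cone $D$ with nonempty interior, the weak adjacent epiderivative $ED^{\flat(m)}_wG(x_0,w)(u)$ is the set of $y\in P(u)$ with $P(u)\cap(y-\operatorname{int}D)=\emptyset$.*

**Definition 2.** *Let $\Phi^{-1}(w)\neq\emptyset$. We consider two properties of $w$.*

*$(\mathrm{CQ}_m)$ For every $x_0\in\Phi^{-1}(w)$, the set $T^{\flat(m)}_{\operatorname{gr}\Phi}(x_0,w)$ projects onto $W$.*

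*$(\mathrm{EB}_m)$ For every bounded set $K$ there is $\kappa>0$ such that*
$$\operatorname{dist}(x,\Phi^{-1}(w))\le\kappa\operatorname{dist}(w,\Phi(x))^{1/m},\quad\forall x\in K.$$

Both will follow from one covering property.

**Definition 3.** *A point $w\in W$ is a regular value of order $m$ if, for every bounded set $K$, there is $r_0>0$ such that for all $x\in K$ and $0<r<r_0$,*
$$\Phi(x)\cap B(w,r^m)\ne\emptyset\ \Longrightarrow\ B(w,r^m)\subseteq\Phi(B(x,r)).\tag{1}$$
*The set of all other points of $W$ is denoted by $\operatorname{Crit}_m\Phi$.*

For fixed $x$ and $r$, the set of $w$ for which (1) fails is open. Hence, for each $K$, the set of $w$ that admit no $r_0$ is a $G_\delta$ set. This justifies the use of Fubini's theorem below.

**Proposition 1.** *Let $w$ be a regular value of order $m$ with $\Phi^{-1}(w)\ne\emptyset$, and let $m'>m$. Then $(\mathrm{EB}_m)$ holds. Moreover, at every $x_0\in\Phi^{-1}(w)$, each nonempty section $P(u)$ of the adjacent set of order $m'$ equals $W$. In particular, $(\mathrm{CQ}_{m'})$ holds.*

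**Proof.** Let $x\in K$ and $s:=\operatorname{dist}(w,\Phi(x))^{1/m}$. If $s<r_0$, letting $r\downarrow s$ in (1) gives $\operatorname{dist}(x,\Phi^{-1}(w))\le s$. The case $s\ge r_0$ is covered by a large $\kappa$, because $K$ is bounded.

Let $y\in P(u)$, $y'\in W$ and $t_i\to0^+$, and take $(u_i,y_i)$ as in Definition 1. Fix $a>\max\{\|y\|,\|y'\|\}$ and put $r_i:=(at_i^{m'})^{1/m}=o(t_i)$. For large $i$, (1) at the point $x_0+t_iu_i$ gives
$$w+t_i^{m'}y'\in\Phi(B(x_0+t_iu_i,r_i)).$$
Thus $y'\in P(u)$. Finally, $P(0)$ is nonempty since it contains $0$. □

We use the following known results.

**Lemma 1.** *(i) ([7]; [15], 3.4.3) Let $h:\mathbb R^n\to\mathbb R^p$ be of class $C^k$ with $k\ge1$. If $0\le s<p$ and $k(p-s)\ge n-s$, then $h(\{\operatorname{rank}Dh\le s\})$ is Lebesgue null.*

*(ii) ([16], Chapter 1) Let $\hat h$ be a polynomial on $\mathbb R^d$. Its values at the points of a ball of radius $r$ where $|\nabla\hat h|\le\mu$ can be covered by $N$ intervals of length $\mu r$. Here $N$ depends only on $d$ and the degree.*

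*(iii) [19] In a semialgebraic family of sets, the number of connected components is bounded.*

*(iv) [20] Let $0<s<1$ and $r_i\to0$. If almost every point of $[0,1]$ lies in infinitely many intervals $B(a_i,r_i^s)$, then the points of $[0,1]$ lying in infinitely many $B(a_i,r_i)$ form a set of Hausdorff dimension at least $s$.*

All our examples are built from smooth functions that read the digits of a point of a Cantor set. This device comes from constructions such as those in [13,14].

**Lemma 2.** *For each $d\ge1$ there are $\theta>0$, smooth functions $\beta_j:\mathbb R^d\to[0,1]$ $(j\ge1)$, and points $x_\sigma\in[0,1]^d$ $(\sigma\in\{0,1\}^{\mathbb N})$ with the following properties.*

*(i) If $|a_j|\lesssim2^{-\alpha j}$ with $\alpha>k/d$, then $\sum_ja_j\beta_j\in C^k$.*

*(ii) If $\beta_j(x)\ne0$, then $\beta_i(x)\in\{0,1\}$ for all $i<j$.*

*(iii) For all $i\le j$ we have $\beta_i=\sigma_i$ on $B(x_\sigma,\rho_j)$, where $\rho_j:=\theta2^{-j/d}j^{-2}$.*

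*(iv) If $\sigma_{j+1}=\dots=\sigma_{j+2d}=0$, then (iii) holds on $B(x_\sigma,\theta2^{-j/d})$.*

**Proof.** Let $Q=[0,1]^d$ and $o=(2/3,\dots,2/3)$. The maps
$$A_0(x)=(1-x_d/2,x_1,\dots,x_{d-1}),\qquad A_1(x)=(x_d/2,x_1,\dots,x_{d-1})$$
send $Q$ onto its two halves, and $A_0(o)=o$. Let $H_j$ be the homothety with centre $o$ and ratio $1-(j+1)^{-2}$. For a binary word $\tau$ of length $j\ge0$, put
$$Q_\tau:=A_{\tau_1}H_1\cdots A_{\tau_j}H_j(Q).$$
The product of the ratios is positive, so $Q_\tau$ is a box with sides comparable to $2^{-j/d}$. The boxes $Q_{\tau0}$ and $Q_{\tau1}$ lie in different halves of $Q_\tau$, at distance $\gtrsim2^{-j/d}(j+1)^{-2}$ from the boundaries of those halves.

Choose a smooth $\chi_\tau$ with values in $[0,1]$, equal to $1$ on $Q_{\tau1}$ and supported inside the corresponding half, whose derivatives of order $s$ are $\lesssim(2^{j/d}(j+1)^2)^s$. Let $\beta_{j+1}$ be the sum of the $\chi_\tau$ over all words of length $j$. Let $x_\sigma$ be the common point of the boxes $Q_{\sigma_1\dots\sigma_j}$.

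The supports in each sum are disjoint, which gives (i). On $Q_\tau$ we have $\beta_i=\tau_i$ for $i\le j$, which gives (ii) and (iii). A composition of $2d$ maps of the form $A_0H_i$ sends $Q$ to a box that contains $o$ and has sides at most $1/4$. This box is at distance at least $1/12$ from the boundary of $Q$, which gives (iv). □

## 3. Higher-Order Regular Values of Cone Constraints

Let $Z\ne\{0\}$ be a normed space ordered by a pointed closed convex cone $D$ with nonempty interior. The constraint $G(x)\cap(w-D)\ne\emptyset$ reads $w\in\Phi(x)$, where $\Phi:=G+D$. Note that $\operatorname{gr}\Phi=\operatorname{epi}G$.

**Theorem 1.** *(Cone Constraints) Let $G:\mathbb R^n\to2^Z$ be arbitrary, $e\in\operatorname{int}D$ and $m>n$. Then $\operatorname{Crit}_m\Phi$ meets every line parallel to $e$ in a set of Hausdorff dimension at most $n/m$. If $\dim Z=q<\infty$, then*
$$\dim_H\operatorname{Crit}_m\Phi\le q-1+\frac nm.\tag{2}$$
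*In the latter case, almost every $w$ with $\Phi^{-1}(w)\neq\emptyset$ satisfies $(\mathrm{CQ}_m)$ and $(\mathrm{EB}_m)$ for all $m>n$.*

**Proof.** Rescale $e$ so that $\bar B(e,1)\subseteq D$. For a cube $Q$, consider the scalarizing function (see [21])
$$\tau_Q(z):=\inf\{t\mid z+te\in\Phi(Q)\}\in[-\infty,+\infty].$$
Since $\Phi(Q)+D=\Phi(Q)$, we have $\tau_Q\le0$ on $\Phi(Q)$ and $\tau_Q\ge0$ outside it. Moreover,
$$\tau_Q(z')\le\tau_Q(z)+\|z-z'\|,\qquad\tau_Q(z+te)=\tau_Q(z)-t.$$

Fix a bounded set $K$. Suppose that (1) fails for some $x\in K$ and some $r$ with $\sqrt n\,2^{-j}<r\le\sqrt n\,2^{1-j}$. A dyadic cube $Q\ni x$ of side $2^{-j}$ lies in $B(x,r)$. Hence $B(w,r^m)$ meets both $\Phi(Q)$ and its complement. It follows that $\tau_Q$ is finite and
$$|\tau_Q(w)|\le\varepsilon_j:=(\sqrt n\,2^{1-j})^m.\tag{3}$$

For each $j$, the number of cubes meeting $K$ is $\lesssim2^{jn}$. The set (3) meets each line parallel to $e$ in an interval of length $\lesssim\varepsilon_j$. A value that admits no $r_0$ for $K$ satisfies (3) for infinitely many $j$. Since $\sum_j2^{jn}\varepsilon_j^s<\infty$ for $s>n/m$, the first assertion follows by exhausting $\mathbb R^n$ with bounded sets.

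If $\dim Z=q$, the set (3) lies within distance $\lesssim\varepsilon_j$ of a Lipschitz hypersurface, with a Lipschitz constant independent of $Q$. Its part in a fixed ball is covered by $\lesssim\varepsilon_j^{1-q}$ balls of radius $\varepsilon_j$. The same summation gives (2). The last assertion follows from Proposition 1, applied to a sequence of orders decreasing to $n$. □

The next example shows that (2) is attained and that the order $n$ itself is not enough.

**Example 1.** *On $\mathbb R^d$, let $f:=\sum_j2^{-j}\beta_j\in C^{d-1}$, and let $\Phi$ be either $f+\mathbb R_+$ or $f$. If $m\le d$, both $(\mathrm{CQ}_m)$ and $(\mathrm{EB}_m)$ fail for almost every $c\in(0,1)$. If $m>d$, each fails on a set of Hausdorff dimension at least $d/m$.*

Indeed, let $c\in(0,1)$ be non-dyadic with binary digits $\sigma$, so that $f(x_\sigma)=c$. Put $c_j:=\sum_{i\le j}2^{-i}\sigma_i$, $c_j^+:=c_j+2^{-j}$ and $\mu:=\max\{1,m/d\}$. Define
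$$\Lambda_m^-:=\{c\mid\liminf_j2^{\mu j}(c-c_j)=0\},\qquad\Lambda_m^+:=\{c\mid\liminf_j2^{\mu j}(c_j^+-c)=0\}.$$
For $m\le d$ these sets have full measure, because almost every expansion contains arbitrarily long runs of each digit. For $m>d$ they have dimension at least $d/m$. To see this, apply Lemma 1(iv) with $s<1/\mu$ to the intervals of length $2^{-\mu j}/j$ immediately to the right, or left, of the points of $2^{-j}\mathbb Z\cap[0,1]$.

Let $c\in\Lambda_m^-$. Along a subsequence, the $2d$ digits after the $j$th vanish and $(c-c_j)^{1/m}=o(2^{-j/d})$. By Lemma 2(iv), $f\ge c_j$ on $B(x_\sigma,\theta2^{-j/d})$. Choose $t_j=o(2^{-j/d})$ with $c-c_j=o(t_j^m)$. Testing Definition 1 with this sequence gives
$$T^{\flat(m)}_{\operatorname{epi}f}(x_\sigma,c)\subseteq\mathbb R^d\times\mathbb R_+.\tag{4}$$
Thus $(\mathrm{CQ}_m)$ fails for both choices of $\Phi$.

Let $c\in\Lambda_m^+$, and let $\sigma'$ be the terminating expansion of $c_j^+$, where $j$ is large. Then $f(x_{\sigma'})=c_j^+$, and $f\ge c_j^+>c$ on $B(x_{\sigma'},\theta2^{-j/d})$. Along a subsequence, $(c_j^+-c)^{1/m}=o(2^{-j/d})$. Thus $(\mathrm{EB}_m)$ fails.

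For the Studniarski set, no cone is needed.

**Proposition 2.** *Let $\Phi:\mathbb R^n\to2^{\mathbb R^q}$ be arbitrary and $m>n$. For almost every $w$, the set $S^m_{\operatorname{gr}\Phi}(x,w)$ projects onto $\mathbb R^q$ at every $x\in\Phi^{-1}(w)$.*

**Proof.** Suppose that the projection misses a vector. By compactness of the unit ball of $\mathbb R^n$, there are a rational $\eta>0$ and an open ball $V$, with rational radius and rational centre $v\ne0$, such that
$$(w+sV)\cap\Phi(\bar B(x,s^{1/m}))=\emptyset,\quad0<s\le\eta.$$
Fix $V$, $\eta$ and a bounded subset of $\operatorname{gr}\Phi$. Let $\Sigma$ be the closure of the set of its points with this property. If $(x,w)$ and $(x',w+sv)$ belong to $\Sigma$ and $0<s\le\eta$, then $s\le|x-x'|^m$.

Consequently, within any segment of length $\eta|v|$ parallel to $v$, the projection of $\Sigma$ to $\mathbb R^q$ is covered by $\lesssim r^{-n}$ sets of diameter $\lesssim r^m$, for every small $r$. This projection is compact, so it is null by Fubini's theorem. Countably many sets $\Sigma$ suffice. □

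## 4. Higher-Order Regular Values of Equations and Inequalities

We now consider the system
$$h(x)=c,\qquad g(x)\le b,\tag{5}$$
where $h\in C^k(\mathbb R^n,\mathbb R^p)$ and $g\in C^l(\mathbb R^n,\mathbb R^q)$. Here $k,l\ge1$ are integers, $0\le p\le n$, $q\ge0$ and $p+q\ge1$. Put $\Phi(x):=\{h(x)\}\times(g(x)+\mathbb R^q_+)$, and give $\mathbb R^{p+q}$ the maximum norm. With $d:=n-p+1$, define $m_*$ by the following table.

| Case | Condition | $m_*$ for $q=0$ | $m_*$ for $q\ge1$ |
|---|---|---|---|
| (a) | $p=0$ or $k\ge d$ | $1$ | $1$ if $l\ge n-p$, and $n-p$ otherwise |
| (b) | $p=1$ and $k<d$; or $p\ge2$ and $d/2<k<d$ | $d$ | $\max\{d,\ (d-k)(d-l)/l\}$ |
| (c) | $p\ge2$ and $k\le d/2$ | $\infty$ | $\infty$ |

**Theorem 2.** *(Critical Order)*

*(i) If $m>m_*$, then for every system (5), almost every $(c,b)$ is a regular value of order $m$. Hence $(\mathrm{CQ}_m)$ and $(\mathrm{EB}_m)$ hold for almost every $(c,b)$ for which (5) is solvable.*

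*(ii) If $1\le m<m_*$, then there is a system (5) that is solvable, but satisfies neither $(\mathrm{CQ}_m)$ nor $(\mathrm{EB}_m)$, for all $(c,b)$ in a set of positive measure.*

The entries equal to $1$ are classical. The main work is in case (b), where the equation must be solved without leaving a sublevel set of the inequalities. We first count the deep components of these sublevel sets. The next lemma is an estimate of total persistence type [22], and its proof uses Yomdin's method of polynomial approximation [16].

In Lemma 3 and Proposition 3, $K\subseteq\mathbb R^d$ is compact and $1\le k,l\le d-1$. On a neighbourhood of $K$, the function $\varphi$ is of class $C^k$, and $\psi$ is the maximum of finitely many functions of class $C^l$. All cubes are closed, meet $K$ and are sufficiently small, or are subcubes of such cubes.

**Lemma 3.** *Let $Q$ be a cube of side $r$, and let $0<\delta\le1$. Let $N(t)$ be the number of components of $Q\cap\{\psi\le t\}$ on which $\min\psi\le t-\delta$. On any fixed bounded interval, $N$ has a measurable majorant with integral $\lesssim1+r^d\delta^{1-d/l}$.*

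**Proof.** Let $\lambda=2^i\delta$, $i\ge0$. Only $\lambda\lesssim1$ will be needed. Divide $Q$ into $\lesssim1+r^d\lambda^{-d/l}$ subcubes $Q'$ on which $|\psi-\hat\psi|\le\lambda/2$, where $\hat\psi$ is the maximum of the Taylor polynomials of degree $l-1$.

By Lemma 1(iii), the set of local minimizers of $\hat\psi$ relative to $Q'$ has boundedly many components. The function $\hat\psi$ is constant on each, since it is continuous and has only countably many local minimum values. Mark one point in each component. Every component of a sublevel set of $\hat\psi|_{Q'}$ contains a local minimizer, and therefore a marked point. Let $S_\lambda$ be the set of all marked points in $Q$.

Let $\Gamma$ be a component of $Q\cap\{\psi\le t\}$ whose minimum value $\psi(x)$ lies in $(t-2\lambda,t-\lambda]$. Take $Q'\ni x$. On the component of $Q'\cap\{\hat\psi\le\hat\psi(x)\}$ through $x$, we have $\psi\le\psi(x)+\lambda\le t$. So $\Gamma$ contains a point $y\in S_\lambda$, and $t-2\lambda<\psi(y)\le t$. Hence
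$$N(t)\le\sum_\lambda\#\{y\in S_\lambda\mid\psi(y)\le t<\psi(y)+2\lambda\}.$$
The integral of the right side is $\lesssim\sum_\lambda(\lambda+r^d\lambda^{1-d/l})$. Since $l<d$, the assertion follows. □

**Proposition 3.** *Let $m>\max\{d,(d-k)(d-l)/l\}$. For almost every $(c,b)\in\mathbb R^2$, the following holds for all sufficiently small $r=2^{-j}$, with $\varepsilon:=r^m$. If $x\in K$ satisfies*
$$|\varphi(x)-c|\le\varepsilon,\qquad\psi(x)\le b+\varepsilon,\tag{6}$$
*then there is a continuum $\Gamma\subseteq\bar B(x,2\sqrt d\,r)$ such that*
$$\varphi(\Gamma)\supseteq[c-\varepsilon,c+\varepsilon],\qquad\psi\le b-\varepsilon\ \text{ on }\Gamma.\tag{7}$$

**Proof.** Restrict $(c,b)$ to a fixed bounded square, and let $L\ge1$ be a Lipschitz constant of $\psi$ near $K$. Choose $\eta\in(0,1)$ with $m>(d-k+\eta)(d-l)/l$, and put $\delta:=r^{d-k+\eta}$. Then $\varepsilon\le\delta\le r$.

For a dyadic cube $Q$ of side $r$, let $A_Q$ be the set of $(c,b)$ such that some $x\in Q$ satisfies (6), but no continuum in the concentric cube $3Q$ satisfies (7). Both existence conditions are closed in $(c,b)$, the second because a Hausdorff limit of continua is a continuum. Thus $A_Q$ is a Borel set. Define the lower semicontinuous function
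$$\gamma(c):=\min\{\psi(x)\mid x\in Q,\ |\varphi(x)-c|\le\varepsilon\},$$
with $\min\emptyset=+\infty$. For $(c,b)\in A_Q$, let $x$ attain this minimum, and put $s:=b-\varepsilon-\gamma(c)\ge-2\varepsilon$. We estimate the area of $A_Q$ in three cases.

*Case 1: $s<\varepsilon$.* For each $c$, the value $b$ lies in an interval of length $3\varepsilon$. The area is $\lesssim\varepsilon$.

*Case 2: $s\ge\delta$.* The point $x$ lies in one of the $N(b-\varepsilon)$ components counted in Lemma 3. The image of this component under $\varphi$ is an interval that meets $[c-\varepsilon,c+\varepsilon]$ but does not contain it. So $c$ is within $\varepsilon$ of one of its endpoints. For fixed $b$, such values $c$ have measure at most $4\varepsilon N(b-\varepsilon)$. By Lemma 3, the area is $\lesssim\varepsilon(1+r^d\delta^{1-d/l})$.

*Case 3: $\lambda\le s<2\lambda$, where $\lambda=2^i\varepsilon\le\delta$ and $i\ge0$.* Put $\rho:=\lambda/L$. On the ball $\bar B(x,\rho)\subseteq3Q$ we have $\psi\le b-\varepsilon$. Since this ball does not satisfy (7), either $\varphi>c-\varepsilon$ throughout it or $\varphi<c+\varepsilon$ throughout it.

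In the first situation, $\varphi+3\varepsilon\rho^{-2}|\cdot-x|^2$ attains its minimum over the ball at an interior point $x'$. This point satisfies
$$|\varphi(x')-c|\le\varepsilon,\qquad|\nabla\varphi(x')|\le6L\varepsilon/\lambda.$$
The second situation gives the same conclusion by symmetry.

On $3Q$, the Taylor polynomial $\hat\varphi$ of degree $k-1$ satisfies $|\varphi-\hat\varphi|\lesssim r^k$ and $|\nabla\varphi-\nabla\hat\varphi|\lesssim r^{k-1}$. By Lemma 1(ii), $c$ lies in a set of measure $\lesssim r^k+r\varepsilon/\lambda+\varepsilon$ that depends only on $Q$ and $\lambda$. For each $c$, the value $b$ lies in an interval of length $\lambda$. Summing over $\lambda$, the area is $\lesssim\delta r^k+\varepsilon\log(1/r)$.

There are $\lesssim r^{-d}$ cubes meeting $K$. The three cases give
$$\sum_Q|A_Q|\lesssim r^{m-d}\log(1/r)+r^{m-(d-k+\eta)(d-l)/l}+r^\eta.$$
This is summable over $r=2^{-j}$, and the Borel-Cantelli lemma completes the proof. □

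**Proof of Theorem 2(i).** Fix $m_1\in(m_*,m)$. By Proposition 1, it suffices to prove the assertion on regular values.

*Step 1. The case $m_*=1$.* Apply Lemma 1(i) to the maps $(h,(g_i)_{i\in I})$ for all $I\subseteq\{1,\dots,q\}$. For almost every $(c,b)$, the gradients of the active constraints are linearly independent at every solution. By [8], $\Phi$ is metrically regular around each solution. Compactness then gives (1) for every $m>1$.

*Step 2. Local coordinates.* In case (b), Lemma 1(i) shows that for almost every $c$ we have $\operatorname{rank}Dh\ge p-1$ on $h^{-1}(c)$. This is trivial for $p=1$. For $p\ge2$ it uses $2k\ge d+1=n-p+2$.

Cover the open set $\{\operatorname{rank}Dh\ge p-1\}$ by the interiors of countably many compact coordinate boxes of $C^k$ charts in which, after reordering the components of $h$,
$$x=(v,u)\in\mathbb R^{p-1}\times\mathbb R^d,\qquad h(v,u)=(v,h_0(v,u)).$$
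For $p=1$ we use the identity chart. In the remaining part of case (a), Lemma 1(i) similarly gives charts with $u\in\mathbb R^{n-p}$ and $h(v,u)=v$.

For $c$ as above and a bounded set $K$, the points of $K$ with $|h(x)-c|$ small lie in finitely many boxes. It is therefore enough to prove, for one box and almost every right-hand side, that (1) holds on that box for small $r$. The chart is bi-Lipschitz near the box.

*Step 3. Case (a).* Fix $v$, and let $b$ be a regular value of order $m_1$ of $g(v,\cdot)+\mathbb R^q_+$, restricted to a slightly larger box. By Theorem 1, almost every $b$ qualifies.

Suppose that $\Phi(v',u)$ meets $B((v,b),r^m)$. Then $g(v,u)\le b+O(r^m)$. Let $\rho$ be a small fixed multiple of $r$, so that $r^m=o(\rho^{m_1})$. For small $r$ there is $u'\in B(u,\rho)$ with $g_i(v,u')\le b_i-\rho^{m_1}/2$ for all $i$. Hence $(v'',b'')\in\Phi(v'',u')$ for every $(v'',b'')\in B((v,b),r^m)$. This gives (1), and Fubini's theorem finishes the case.

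*Step 4. Case (b).* If $q=0$, add the inequality $0\le b$ and take $l=d$. So we may assume $q\ge1$. If $p=1$, replace $l$ by $\min\{l,d-1\}$. If $p\ge2$, replace it by $\min\{l,k\}$. Neither change alters $m_*$; for the second, note that $(d-k)^2/k<d$ when $2k>d$. Now $l\le d-1$, and $g$ is of class $C^l$ in the chart.

Write the right-hand side as $w=(v,c_0,a+t(1,\dots,1))$ with $a_q=0$. Fix $v$ and $a$, and put
$$\varphi:=h_0(v,\cdot),\qquad\psi:=\max_i\,(g_i(v,\cdot)-a_i).$$
For almost every $(c_0,t)$, the conclusion of Proposition 3 holds with order $m_1$.

Suppose that $\Phi(v',u)$ meets $B(w,r^m)$. Then $|\varphi(u)-c_0|\lesssim r^m$ and $\psi(u)\le t+O(r^m)$. Take a dyadic $\rho$ comparable to a small fixed multiple of $r$, and put $\varepsilon:=\rho^{m_1}$, so that $r^m=o(\varepsilon)$. For small $r$, Proposition 3 gives a continuum $\Gamma\subseteq\bar B(u,2\sqrt d\,\rho)$ satisfying (7) for $(c_0,t)$.

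Let $(v'',c'',b'')\in B(w,r^m)$. Replacing $v$ by $v''$ changes $g$ and $h_0$ by $O(r^m)$. Hence on $\{v''\}\times\Gamma$ we have $g\le b''$, and $h_0$ takes values on both sides of $c''$. By connectedness it takes the value $c''$. This gives (1), and Fubini's theorem completes the proof. □

We turn to sharpness. In the next two examples, certain early digits of $x$ control very late digits of the value. A tiny change of the right-hand side then forces a long move of the solution.

**Example 2.** *Let $1\le k,l<d$ and $d\le m<(d-k)(d-l)/l$. There are real functions $h\in C^k(\mathbb R^d)$ and $g\in C^l(\mathbb R^d)$ such that, for almost every $(c,b)\in(0,1)\times(-1,0)$, system (5) is solvable and both $(\mathrm{CQ}_m)$ and $(\mathrm{EB}_m)$ fail.*

The assumptions imply $k+l<d$. Choose $\alpha>k/d$ and $\lambda>l/d$ with
$$\alpha+\lambda<1,\qquad m<d(1-\alpha)(1-\lambda)/\lambda.\tag{8}$$
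Since $m\ge d$, we have $\lambda<1/2$.

We split $\mathbb N$ into two sets $I$ and $J$, and write $I(j)$ and $J(j)$ for the numbers of their elements up to $j$. Starting from $1$, put consecutive integers into $J$ until $I(j)<\alpha j$ first occurs, at $j=R_1$. Then put them into $I$ until $J(j)<\lambda j$ first occurs, at $j=S_1$. Continue alternately. Then $I=\bigcup_i(R_i,S_i]$, and for all $j$,
$$I(j)\ge\alpha j-1,\qquad J(j)\ge\lambda j-1.$$
With $N_i:=I(S_i)$, the stopping rules give
$$J(R_i)=J(S_i)=(1-\alpha)R_i+O(1)=\lambda S_i+O(1),\qquad N_i=(1-\lambda)S_i+O(1).$$
Put $\varepsilon_i:=2^{-N_i}$. By (8) and $\lambda<1/2$,
$$\varepsilon_i^{1/m}=o(\rho_{R_i+1}),\qquad\varepsilon_i=o(2^{-J(S_i)}).\tag{9}$$

Define a bijection $\pi:I\to\mathbb N$ by $\pi(R_i+1):=N_i$ and $\pi(j):=I(j)-1$ for $R_i+1<j\le S_i$. Let
$$h:=\sum_{j\in I}2^{-\pi(j)}\beta_j,\qquad g:=-\sum_{j\in J}2^{-J(j)}\beta_j.$$
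By Lemma 2(i), $h\in C^k$ and $g\in C^l$.

For non-dyadic $c$ and $b$, there is a unique $\sigma$ with $(h,g)(x_\sigma)=(c,b)$. For almost every $b$, we have $\sigma_{S_i+1}=1$ for infinitely many $i$. We consider only large indices of this kind. Put
$$b_i:=-\sum_{j\in J,\ j\le R_i}2^{-J(j)}\sigma_j.$$
By (9), $b\le b_i-\varepsilon_i$.

Suppose that $\beta_j(x)=\sigma_j$ for $j\le R_i$ and $g(x)<b_i$. Then $\beta_j(x)\neq0$ for some $j>S_i$. By Lemma 2(ii), the numbers $\beta_1(x),\dots,\beta_{S_i}(x)$ are all binary digits. Therefore
$$h(x)\in\varepsilon_i\big(2\mathbb Z+\beta_{R_i+1}(x)+[0,1]\big).\tag{10}$$

Let $\sigma'$ be $\sigma$ with digit number $R_i+1$ changed. Then $|h(x_{\sigma'})-c|=\varepsilon_i$ and $g(x_{\sigma'})=b$. By (10) and Lemma 2(iii), the ball $B(x_{\sigma'},\rho_{R_i+1})$ contains no solution of (5). By (9), $(\mathrm{EB}_m)$ fails.

Next, choose $t_i$ so that $c+t_i^m$ is the midpoint of the interval of the grid $\varepsilon_i\mathbb Z$ following the one that contains $c$. Then $t_i^m$ is comparable to $\varepsilon_i$. If $(u,(1,0))$ belonged to the adjacent set at $(x_\sigma,(c,b))$, there would be points $x_i\in B(x_\sigma,\rho_{R_i+1})$ with
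$$h(x_i)=c+t_i^m+o(\varepsilon_i),\qquad g(x_i)\le b+o(\varepsilon_i)<b_i.$$
This contradicts (10). Thus $(\mathrm{CQ}_m)$ fails.

**Example 3.** *Let $2k\le d$. There is $h\in C^k(\mathbb R^{d+1},\mathbb R^2)$ such that every $c\in(0,1)^2$ with non-dyadic coordinates is a value of $h$ at which $(\mathrm{CQ}_m)$ and $(\mathrm{EB}_m)$ fail for all $m$.*

Use Lemma 2 in dimension $d+1$. Take integers $0=N_0<N_1<\cdots$ with $N_i/N_{i-1}\to\infty$. Define a permutation by $\pi(N_{i-1}+1):=N_i$ and $\pi(j):=j-1$ for $N_{i-1}+1<j\le N_i$. Let
$$h:=\Big(\sum_j2^{-\pi(j)}\beta_{2j-1},\ \sum_j2^{-j}\beta_{2j}\Big).$$
Since $k/(d+1)<1/2$, we have $h\in C^k$. Let $\sigma$ be the unique sequence with $h(x_\sigma)=c$. Put $j_i:=2N_{i-1}+1$ and $\varepsilon_i:=2^{-N_i}$. For every $m$, we have $\varepsilon_i^{1/m}=o(\rho_{j_i})$.

If some $\beta_j(x)\notin\{0,1\}$, then by Lemma 2(ii) all earlier terms are binary and all later terms vanish. One coordinate of $h(x)$ is then dyadic. Hence $h(x)=c$ forces $\beta_j(x)=\sigma_j$ for all $j$. Changing digit number $j_i$ gives a point with residual $\varepsilon_i$ at distance at least $\rho_{j_i}$ from $h^{-1}(c)$. Thus $(\mathrm{EB}_m)$ fails.

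Now let $x\in B(x_\sigma,\rho_{j_i})$. If $\beta_1(x),\dots,\beta_{2N_i}(x)$ are all binary, then $h_1(x)\in\varepsilon_i(2\mathbb Z+\sigma_{j_i}+[0,1])$. Otherwise one coordinate of $h(x)$ lies in $\varepsilon_i\mathbb Z$. In both cases, $h(x)$ misses the open square of the grid $\varepsilon_i\mathbb Z^2$ to the right of the square containing $c$.

Write the centre of the missed square as $c+\varepsilon_iy_i$, and let $y$ be a cluster point of the bounded sequence $(y_i)$. Testing Definition 1 with $t_i=\varepsilon_i^{1/m}$ shows that $y$ is not in the projection of the adjacent set. Thus $(\mathrm{CQ}_m)$ fails.

**Proof of Theorem 2(ii).** The failure of both properties on a set of positive measure persists if we add equations $v=c'$ in new variables $v$, or inequalities $0\le b_i$ with $b_i>0$. It therefore suffices to use the examples as follows.

In case (a), use Example 1 as an inequality in dimension $n-p$. In case (b) with $m\le d$, use Example 1 as an equation in dimension $d$. In case (b) with $d<m<m_*$, use Example 2. In case (c), use Example 3. □

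**Remark 1.** *Example 1 also shows failure at $m=m_*$ when $m_*=n-p>1$ in case (a), and when $m_*=d$ in case (b). We do not decide the endpoint when $m_*=(d-k)(d-l)/l>d$. In Example 3 the integers $N_i$ may grow arbitrarily fast, so in case (c) no prescribed modulus can replace the power in the error bound.*

## 5. Higher-Order Mond-Weir Type Duality and Exact Penalization

Let $Y$ and $Z$ be nonzero finite-dimensional spaces, ordered by pointed closed convex cones $C$ and $D$ with nonempty interiors. Let $E\subseteq\mathbb R^n$, and let $F:E\to2^Y$ and $G:E\to2^Z$ have nonempty values. We extend both maps by empty values outside $E$.

The $m$th-order dual of [6] maximizes $\tilde y$ over the tuples $(\tilde x,\tilde y,\tilde z,\nu,\omega)$ with $(\tilde x,\tilde y,\tilde z)\in\operatorname{gr}(F,G)$. Here $\nu$ is a linear functional positive on $C\setminus\{0\}$, $\omega$ is a linear functional nonnegative on $D$, $\omega(\tilde z)\ge0$, and
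$$\nu(y)+\omega(z)\ge0,\quad\forall(y,z)\in ED_w^{\flat(m)}(F,G)(\tilde x,\tilde y,\tilde z)(u),\ \forall u.\tag{11}$$
Call a feasible tuple *nontrivial* if the epiderivative in (11) has nonempty domain. This is guaranteed by the weak domination property assumed in the strong and converse duality theorems of [6]. Let $V_m$ be the set of pairs $(\tilde y,\tilde z)$ occurring in nontrivial feasible tuples. The next theorem measures how much a higher order restricts this set.

**Theorem 3.** *(Dual Values) For arbitrary $F$ and $G$ and every $m>n$,*
$$\dim_HV_m\le\dim Y+\dim Z-1+\frac nm.$$
*There is one pair $(F,G)$ for which equality holds for every $m>n$, and for which $V_m$ contains a set of positive measure for every $m\le n$.*

**Proof.** Put $\Phi:=(F,G)+C\times D$, and let $n<m_1<m$. At a regular value of order $m_1$, Proposition 1 shows that each section $P(u)$ of order $m$ is either empty or all of $Y\times Z$. Neither set has a weakly minimal point. Hence $V_m\subseteq\operatorname{Crit}_{m_1}\Phi$. Apply Theorem 1 and let $m_1\uparrow m$.

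For sharpness, let $E=\mathbb R^n$ and take $f$ from Example 1. Fix a functional $\nu$ positive on $C\setminus\{0\}$, and put $F(x):=\{y\mid\nu(y)=f(x)\}$ and $G(x):=Z$. Let $\nu(\tilde y)\in\Lambda_m^-$, let $\tilde x$ be the corresponding point $x_\sigma$, and let $\tilde z\in Z$.

By (4), $\nu(y)\ge0$ on every section of the adjacent set. So (11) holds with $\omega=0$, and $0$ is weakly minimal in $P(0)$. Therefore $V_m\supseteq\nu^{-1}(\Lambda_m^-)\times Z$, and the assertions follow from Example 1. □

Finally, the constraint can be removed for almost every right-hand side, without a convexity assumption or a constraint qualification. The proof combines Theorem 1 with Clarke's penalization argument [23]. Put $M_b:=\{x\in E\mid G(x)\cap(b-D)\ne\emptyset\}$, and fix $e\in Y$ with $\bar B(e,1)\subseteq C$.

**Theorem 4.** *(Exact Penalization) Let $E$ be bounded, $G$ arbitrary and $m>n$. For every $b$ with $M_b\neq\emptyset$, outside a set of Hausdorff dimension at most $\dim Z-1+n/m$, there is $\kappa>0$ with the following property. Suppose that $F(x)\subseteq F(x')+\bar B(0,L|x-x'|)$ for all $x,x'\in E$ and that $\rho\ge L\kappa$. Put*
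$$F_\rho(x):=F(x)+\rho\operatorname{dist}(b,G(x)+D)^{1/m}e.$$
*Then*
$$\operatorname{cl}(F_\rho(E)+C)=\operatorname{cl}(F(M_b)+C).\tag{12}$$
*In particular, a pair $(x_0,y_0)$ with $x_0\in M_b$ and $y_0\in F(x_0)$ is Benson proper efficient for $F$ on $M_b$ if and only if it is so for $F_\rho$ on $E$.*

**Proof.** Let $b\notin\operatorname{Crit}_m(G+D)$, and let $\kappa$ be the constant in $(\mathrm{EB}_m)$ for $K=E$. Since $F_\rho=F$ on $M_b$, the right side of (12) lies in the left side.

Conversely, let $x\in E$, $y\in F(x)$ and $\eta>0$, and put $s:=\operatorname{dist}(b,G(x)+D)^{1/m}$. There is $x'\in M_b$ with $|x-x'|\le\kappa s+\eta$. Hence there is $y'\in F(x')$ with $\|y-y'\|\le\rho s+L\eta$, and so
$$y+(\rho s+L\eta)e\in y'+C.$$
Letting $\eta\downarrow0$ gives (12).

Benson proper efficiency with respect to an image set $A$ means $\operatorname{clcone}(A+C-y_0)\cap(-C)=\{0\}$. This condition depends only on $\operatorname{cl}(A+C)$, which proves the last assertion. □
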